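# The Maximum Likelihood Support Size of Two-Singleton Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—When at most one symbol of a sample appears once, the support size of its pattern maximum likelihood (PML) distribution is known to be less than twice the number of distinct symbols. We show that when two symbols appear once, no function of the number of distinct symbols bounds the support size, even when that size is finite. For a fixed $m$ and every large $n$, we construct such a pattern with length $n$ and $m$ distinct symbols whose PML distribution is discrete and has $n^ne^{-\Theta(n)}$ elements.**

## I. Introduction

A small sample often misses some elements of the distribution that generated it, and one would like to estimate how many. *Pattern maximum likelihood (PML)* [1] does so without a prior. It discards the names of the symbols, recording *banana* as the *pattern* 123232, and selects the distribution under which this pattern is most probable.

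A PML distribution may have a continuous part, but its number $\widehat k$ of discrete elements is always finite [1, Corollary 5]. Known bounds on $\widehat k$ depend on the number of *singletons*, the symbols that appear once. For a pattern with $m$ distinct symbols, each appearing at least $\mu\ge2$ times, Orlitsky, Santhanam, Viswanathan, and Zhang [1] showed that

$$\widehat k\le m+\frac{m-1}{2^{\mu}-2}.\tag{1}$$

For nontrivial patterns with one singleton, Acharya, Orlitsky, and Pan [2] showed that $\widehat k\le2(m-1)$.

We ask whether a bound of this kind holds for two singletons. The known examples suggest that it does. Pattern 1123 has $\widehat k=5$, while 11123 has $\widehat k=1$ and a continuous part. Even with many singletons, the fastest growth we know of is that of $1123\cdots m$, for which $\widehat k=5,8,13,19,\ldots$ is about $m^2/2$. See [2]–[4] for exact PML distributions, and [5] for the local optimality of uniform ones.

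Other work avoids the question by restricting the distribution. The sieved estimator of Anevski, Gill, and Zohren [6] limits the number of discrete elements, and the support-size guarantees in [7], [8] assume a lower bound on the probabilities. Charikar, Shiragur, and Sidford [9] showed that for length-$n$ patterns, $O(n^2)$ elements suffice to come within a constant factor of the maximum likelihood. In the related Poisson-mixture model, maximum likelihood estimates of the number of species are known to be very unstable; see Wang and Lindsay [10].

We show that the answer is no. We construct a two-singleton pattern that lies exactly at the threshold where the continuous part breaks into discrete elements. Appending one new symbol many times moves the pattern slightly past this threshold. The PML support then becomes finite, with size $n^{(1-o(1))n}$, although $m$ stays fixed.

## II. Notation

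We regard a pattern $\psi$ as a set of symbols $s$ with *multiplicities* $\mu_s$, so its subsets are also patterns. Its length is $n=|\psi|=\sum\mu_s$, it has $m=m(\psi)$ symbols, and $\varphi_a$ of them have multiplicity $a$. A *doubleton* has multiplicity 2, and $\psi$ is a *two-singleton* pattern if $\varphi_1=2$. We write $\psi+a$ for $\psi$ with a new symbol of multiplicity $a$, $\psi-s$ for $\psi$ without the symbol $s$, and $\psi'$ for $\psi$ without its singletons.

It is convenient not to normalize distributions. A *measure* $Y$ has *atoms* $y_1\ge y_2\ge\cdots$ and a *continuous part* $q\ge0$. It is *discrete* if $q=0$. Its *mass* and power sums are

$$|Y|=S_1=q+\sum_i y_i<\infty,\qquad S_j=\sum_i y_i^j\quad(j\ge2).$$

By Cauchy–Schwarz, $S_2^2\le S_1S_3$. We let $Y\cup Y'$ be the disjoint union of two measures, $Y\setminus i$ be $Y$ without atom $i$, and $Q_0$ be the measure of mass 2 with no atoms.

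A *placement* of $\psi$ on $Y$ assigns the symbols to distinct atoms, except that any number of singletons may go to the continuous part. Its *weight* has a factor $y_i^{\mu_s}$ for each symbol $s$ on an atom $i$, and a factor $q$ for each symbol on the continuous part. Let $Y(\psi)$ be the total weight of all placements. When $|Y|=1$, this is the probability of $\psi$. By inclusion–exclusion, $Y(\psi)$ is a polynomial in the $S_j$ whose degree, coefficients, and number of terms are bounded in terms of $m$. Define

$$L_\psi(Y)=e^{-|Y|}\,Y(\psi),\qquad M(\psi)=\max_Y L_\psi(Y).$$

By homogeneity, the *maximizers* of $L_\psi$ are exactly the PML distributions scaled by $n$. For $a\ge2$,

$$L_{\psi+a}(Y)=\sum_i y_i^ae^{-y_i}L_\psi(Y\setminus i).\tag{2}$$

Measures *converge* if their masses and each $y_i$ do, where absent atoms count as 0. The measures of mass at most a given constant form a compact set, on which $L_\psi$ is continuous [6, Theorem 1].

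A *random placement* is drawn with probability proportional to its weight. We let $N_i$ be the multiplicity it puts on atom $i$, with $N_i=0$ if the atom is empty, and $y(s)$ be the size of the atom holding $s$.

We also maximize sums $L_{\psi+a}+\omega L_{\psi+(a+1)}$ with $\omega>0$. We treat such a sum as the pattern $\psi+a$ with a *flexible* last symbol, whose multiplicity a placement may raise by one at the cost of a factor $\omega$.

## III. Results

We begin with three optimality conditions. The first is the familiar fixed-point equation of the EM algorithm for PML, see [4]. The third is a variation on the two-element comparison in [2, Lemma 1].

**Lemma 1:** Let $Y$ be a maximizer for a pattern, possibly with a flexible symbol.

(a) $\mathbb EN_i=y_i$, and the expected number of symbols on the continuous part is $q$.

(b) $\Pr(N_i=a)\le(y_i/z)^ae^{z-y_i}$ for all $a\ge0$ and $z>0$.

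(c) If $\mathbb E(N_i-N_l)^2<y_i+y_l$, then $y_i=y_l$. ■

Let $\psi$ be a two-singleton pattern and $A$ a discrete measure with $m-2$ atoms. On $A\cup Q_0$, the symbols of $\psi'$ fill $A$ and both singletons go to the continuous part, so $L_\psi(A\cup Q_0)=4e^{-2}L_{\psi'}(A)$. Whether it helps to break $Q_0$ into small atoms depends on the sign of

$$\Delta(A)=4\,\mathbb E\sum_{s:\,\mu_s=2}g(y(s))-1,\qquad g(y)=\frac{1+y}{y^2},\tag{3}$$

where the expectation is over a random placement of $\psi'$ on $A$. Put $\tau_j=\mathbb E\sum_{\mu_s=2}y(s)^{-j}$, so that $\Delta=4\tau_1+4\tau_2-1$.

Given $\epsilon>0$, call a measure $Q$ *fine* if its atoms are smaller than $\epsilon$ and $\bigl||Q|-2\bigr|<\epsilon$. Call $A$ *admissible* if its atoms are at least $1/\epsilon$, $|\Delta(A)|\le\epsilon$, and every placement of $\psi'$ on $A$ satisfies

$$\sum_{\mu_s=2}y(s)^{-1}\le\frac14+\epsilon,\qquad\sum_{\mu_s\ge3}y(s)^{1-\mu_s}\le\epsilon.$$

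**Lemma 2:** There is an absolute constant $\epsilon\in(0,1)$ such that if $A$ is admissible and $Q$ is fine with power sums $S_j$, then for some $\lambda\in[0.43,1]$,

$$\Phi\stackrel{\text{def}}{=}\frac{(A\cup Q)(\psi)}{A(\psi')}=S_1^2+(\tau_2S_1^2+2\tau_1S_1-1)S_2-\lambda S_3,\tag{4}$$

and

$$\ln\frac{L_\psi(A\cup Q)}{L_\psi(A\cup Q_0)}\le|\Delta(A)|\,S_2-\frac{(S_1-2)^2}{10}-\frac{S_3}{25}.\tag{5}$$

■

We fix this $\epsilon$ from now on. For example, splitting $Q_0$ into a large number $k$ of equal atoms multiplies the likelihood by $1+\Delta/k-2\lambda/k^2$. A small positive $\Delta$ therefore favors about $1/\Delta$ atoms. The main step is to show that $\Delta$ can vanish exactly at a global maximum.

**Theorem 3:** There are two-singleton patterns $\psi$, with arbitrarily many symbols, whose unique maximizer is $A\cup Q_0$, where $A$ is discrete, has $m-2$ atoms of two sizes, and satisfies $\Delta(A)=0$. ■

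A new symbol of large multiplicity $r$ receives its own atom, and disturbs the other atoms by only $r^{-r}e^{O(r)}$. Our patterns are built so that this disturbance makes $\Delta$ positive.

**Theorem 4:** The patterns in Theorem 3 can be chosen so that the following holds. Let $D$ be the largest multiplicity in $\psi$ and $y$ the largest atom of $A$. For all large $r$, every PML distribution of $\psi+r$ is discrete, and as $r\to\infty$,

$$\widehat k=\Theta\bigl(r^{\,r-D-1}\,y^{-r}\bigr).$$

■

Taking $r=n-|\psi|$ answers our question.

**Corollary 5:** For each of infinitely many $m$, and all large $n$, some two-singleton pattern with $m$ symbols and length $n$ has only discrete PML distributions, all with support size $n^ne^{-\Theta(n)}$. ■

Table I compares this with the earlier bounds.

| Singletons | Discrete support size $\widehat k$ | Reference |
|---|---|---|
| 0 | at most $m+(m-1)/2$ | [1] |
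| 1 | at most $2(m-1)$ | [2] |
| 2 | can be $n^ne^{-\Theta(n)}$ with $m$ fixed | Corollary 5 |

TABLE I. PML SUPPORT SIZE BY NUMBER OF SINGLETONS

In particular, a search over distributions with $2^{O(n)}$ discrete elements can miss every PML distribution, even if it allows a continuous part. This does not conflict with [9], because the additional elements raise the likelihood by a factor of only $1+\Theta(\widehat k^{-2})$.

Our values of $m$ are very large. We have not determined the smallest $m$ for which $\widehat k$ is unbounded, nor whether $\widehat k$ can grow still faster with $n$.

## IV. Proofs

**Proof of Lemma 1:** Replacing $y_i$ by $z$ multiplies the likelihood by $e^{y_i-z}\,\mathbb E(z/y_i)^{N_i}$. This factor is at most 1, which gives (b). Its derivative vanishes at $z=y_i$, which gives (a) for atoms. The same argument applies to $q$ when $q>0$, and the case $q=0$ is trivial.

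For (c), suppose that $y_i/y_l=e^{2t}>1$. Exchanging the contents of the two atoms shows that, given $|N_i-N_l|=k$, the mean of $N_i-N_l$ is $k\tanh(kt)\le k^2\tanh t$. Hence

$$y_i-y_l=\mathbb E(N_i-N_l)\le\mathbb E(N_i-N_l)^2\cdot\frac{y_i-y_l}{y_i+y_l},$$

contradicting the hypothesis. ■

**Proof of Lemma 2:** Classify the placements by the set $I\subseteq\psi'$ of non-singletons placed on $Q$. A placement of $\psi'\setminus I$ on $A$ extends to $m(I)!$ placements of $\psi'$, and its empty atoms are available to the singletons. Hence for every $Q$,

$$\Phi=\sum_{I\subseteq\psi'}\frac1{m(I)!}\,\mathbb E\Bigl[\prod_{s\in I}y(s)^{-\mu_s}\bigl(Q(I+1+1)+2e_1Q(I+1)+2e_2Q(I)\bigr)\Bigr],\tag{6}$$

where $e_1,e_2$ are the elementary symmetric polynomials in $(y(s))_{s\in I}$.

Admissibility gives $\tau_2=O(\epsilon)$ and $\tau_1=\frac14+O(\epsilon)$. The empty set contributes $S_1^2-S_2$. The sets consisting of one doubleton contribute

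$$\tau_2(S_1^2S_2-S_2^2-2S_1S_3+2S_4)+2\tau_1(S_1S_2-S_3)=(\tau_2S_1^2+2\tau_1S_1)S_2-\bigl(\tfrac12+O(\epsilon)\bigr)S_3.$$

The other one-symbol sets contribute $O(\epsilon)S_3$.

If $m(I)=k\ge2$, then $Q(I)\le S_2^k$, and each added singleton contributes a factor of at most $S_1$. Since $y(s)\ge1/\epsilon$,

$$\frac{S_1^2+2e_1S_1+2e_2}{k!}\le(1+O(\epsilon))\prod_{s\in I}y(s).$$

As $S_2\le3\epsilon$, these sets together contribute a nonnegative amount of at most

$$(1+O(\epsilon))\sum_{k\ge2}\frac{(\frac14+2\epsilon)^kS_2^k}{k!}\le\Bigl(\frac1{32}+O(\epsilon)\Bigr)S_2^2\le\Bigl(\frac1{16}+O(\epsilon)\Bigr)S_3.$$

Thus (4) holds with $\frac7{16}-O(\epsilon)\le\lambda\le\frac12+O(\epsilon)$.

Let $\delta=S_1-2$. The coefficient of $S_2$ in (4) is $\Delta+(\frac12+O(\epsilon))\delta$, and the left side of (5) is

$$2\ln(1+\delta/2)-\delta+\ln(\Phi/S_1^2).$$

Using $\ln t\le t-1$ and $|\delta|S_2\le\delta^2+S_1S_3/4$, we bound this by

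$$|\Delta|S_2-\Bigl(\frac14-\frac18-O(\epsilon)\Bigr)\delta^2-\Bigl(\frac{0.43}4-\frac1{16}-O(\epsilon)\Bigr)S_3.$$

This gives (5) for small $\epsilon$. ■

**Proof of Theorem 3:** We use three claims. The first locates the maximizers of patterns in which nearly all multiplicities are large and nearly equal. The second applies it to a pattern with $\Delta$ close to zero. The third adds a second group of symbols that makes $\Delta$ exactly zero.

***Claim 1:*** Fix integers $c\ge1$ and $b\ge0$, a possibly empty pattern $\nu$ with multiplicities below $c$, and $\beta,\omega>0$ such that

$$\theta\stackrel{\text{def}}{=}\frac\omega\beta(c+1)(c/e)^c<1.$$

Consider a sequence of patterns $\psi$ with $X=n/m\to\infty$ such that:

1. The symbols of multiplicity below $c$ form $\nu$, $\varphi_c=b$, $\varphi_{c+1}\sim\omega X$, and $\varphi_a=o(X^{a-c})$ for each fixed $a>c+1$.
2. $m\sim\beta e^XX^{-c}$.
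3. No multiplicity exceeds $X+4$, and at most $X^{O(1)}$ symbols have multiplicity below $X-4$.

One symbol may be flexible, with both of its multiplicities in $[X-4,X+4]$.

Then eventually every maximizer consists of $m-m(\nu)-j$ equal atoms within 5 of $X$, where $j=O(1)$, and a remainder $Y'$. Any two of the equal atoms satisfy $\mathbb E(N_i-N_l)^2\le65$, and

$$|Y'|\le\frac{|\nu|+bc}{1-\theta}+o(1),\qquad\sum_{i\in Y'}\mathbb E[N_i^2;\,N_i>c+1]\to0.\tag{7}$$

Every limit point of $(j,Y')$ maximizes, over all $j\ge0$ and all measures,

$$G_j(Y')=\beta^{-j}\sum_{i=0}^j\binom b{j-i}\frac{\omega^i}{i!}L_{\nu_{j,i}}(Y'),$$

where $\nu_{j,i}$ is $\nu$ with $j-i$ new symbols of multiplicity $c$ and $i$ of multiplicity $c+1$.

*Proof:* Let $s$ have multiplicity $a$, where $c<a<X-4$. Take a maximizer for $\psi-s$, whose mass is at most $n$, and a placement on it. Let $l$ range over the non-flexible symbols of multiplicity at least $X-4$, and write $y(l)=t_lX$. Then $\sum t_l\le m$.

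Add an atom of size $X$, move one such $l$ to it, and put $s$ in the vacated atom. This multiplies the weight by $X^at_l^{-k_l}$, where $k_l=\mu_l-a$, and the result determines both $l$ and the original placement. Let $k=\min k_l\ge1$. Since $k_l\le k+8$ and $t^{-k_l}\ge1+k_l(1-t)$,

$$\sum_lt_l^{-k_l}\ge k\sum_l\Bigl(\frac1{k_l}+1-t_l\Bigr)\ge\frac{k}{k+8}\,m-X^{O(1)}.$$

Therefore $M(\psi)\ge\bigl(\frac k{k+8}-o(1)\bigr)\beta X^{a-c}M(\psi-s)$, uniformly in $a$. For a maximizer $Y$ of $L_\psi$, it follows that

$$\Pr(N_i=a)=\frac{\varphi_ay_i^ae^{-y_i}L_{\psi-s}(Y\setminus i)}{M(\psi)}\le\frac{C_a\varphi_a}{\beta X^{a-c}}\,y_i^ae^{-y_i},\tag{8}$$

where $C_a\le10$ and $C_{c+1}\to1$.

Fix $d>c+3$ such that at most $X^{d-c-3}$ symbols have multiplicity below $X-4$. Lemma 1(a) gives $y_i\le X+4$, so $(y_i/X)^a\le e^4(y_i/X)^d$ for $d\le a<X-4$. Using this in (8) for $a\ge d$, and Condition 1 for $a<d$, we obtain, uniformly in $i$,

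$$\sum_{c+1<a<X-4}a^2\Pr(N_i=a)\le o(1)\,(y_i+y_i^d)e^{-y_i}.\tag{9}$$

Lemma 1(b) with $z=1$ covers $a\le c+1$. Hence for a constant $C$,

$$\Pr(N_i<X-4)\le C(1+y_i^d)e^{-y_i}.$$

Fix $T$ such that the right side is at most $1/2$ whenever $y_i>T$. Call these atoms *heavy*, and let $Y'$ be the rest of $Y$.

A heavy atom has $y_i=\mathbb EN_i\ge(X-4)/2$. Hence $\Pr(N_i<X-4)=o(X^{-2})$, and so $y_i\ge X-5$. Two heavy atoms satisfy $\mathbb E(N_i-N_l)^2\le64+o(1)$, and are equal by Lemma 1(c). There are at most $2m$ of them, so by Lemma 1(b) the probability that one is empty is at most $2me^{6-X}\to0$.

For an atom of $Y'$, apply (9) when $c+1<a<X-4$, and Lemma 1(b) with $z=a$ when $a\ge X-4$. This gives $\mathbb E[N_i^2;N_i>c+1]\le o(1)y_i$. By (8), $(c+1)\Pr(N_i=c+1)\le(\theta+o(1))y_i$. Lemma 1(a) now yields

$$|Y'|\le|\nu|+bc+(\theta+o(1))|Y'|,$$

and (7) follows.

Call a placement *regular* if it fills all the heavy atoms and puts only multiplicities at most $c+1$ on $Y'$. We have shown that a random placement is regular with probability tending to 1. Let the number of heavy atoms be $m-t$. Then $t\ge0$. Every placement puts at least $t$ symbols on $Y'$, so $t\le|Y'|=O(1)$.

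Now take any fixed $t$, any $Y'$ of bounded mass, and $m-t$ further atoms, regarded as heavy, of a size $h$ with $(m-t)h=n+O(1)$. The regular placements contribute

$$e^{-(m-t)h}(m-t)!\sum_Ih^{n-|I|}L_I(Y')=(1+o(1))\,m!\,X^ne^{-n}\beta^{-t}\sum_IX^{ct-|I|}L_I(Y')$$

to the likelihood, where $I$ ranges over the sets of $t$ symbols with multiplicities at most $c+1$. Here we used $h^ne^{-(m-t)h}\sim X^ne^{-n+tX}$, $(m-t)!\sim m!/m^t$, and Condition 2. A flexible symbol with factor $\omega'$ multiplies both sides by $1+\omega'h\sim1+\omega'X$.

Divide the last sum by $X^{c\,m(\nu)-|\nu|}$. Since $\binom{\varphi_{c+1}}iX^{-i}\to\omega^i/i!$, only the sets $I\supseteq\nu$ survive in the limit. The regular placements therefore contribute $G_j(Y')+o(1)$ times a factor independent of $t$, $h$, and $Y'$. Here $j=t-m(\nu)$, and $G_j=0$ for $j<0$. Comparing the maximizer with any fixed competitor proves the claim. □

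We next define the first group of symbols. For a large integer $f$, let $x_0=2f+2\sqrt{f^2+f}$. This number is irrational and satisfies

$$4f\,g(x_0)=1,\qquad4f+1-x_0=\frac1{1+x_0}.$$

Let $J$ be the least integer above $e^{x_0}/(2x_0)$ for which the fractional part $\alpha$ of $Jx_0$ is below $1/(1+x_0)$. Incrementing $J$ lowers $Jx_0$ by $1/(1+x_0)$ modulo 1, so $J=e^{x_0}/(2x_0)+O(f)$. Note that $\alpha>0$. Put

$$n_0=\lfloor Jx_0\rfloor,\quad c=4f+2,\quad\sigma=\frac\alpha{1-\alpha},\quad\omega=\frac\sigma{x_0},\quad\beta=\frac J2\Bigl(\frac ce\Bigr)^c,$$

and let $\theta$ be as in Claim 1.

Let $\nu$ have two singletons, $f$ doubletons, and $J-f-1$ symbols of multiplicity $4f$ or $4f+1$, chosen so that $|\nu|+c=n_0+2$. This is possible for large $f$, since it requires $J/(1+x_0)+O(f^2)$ symbols of multiplicity $4f$. Thus $\nu'+c$ has $J$ symbols and length $n_0$.

***Claim 2:*** For large $f$, every maximizer of $L_{\nu+c}+\omega L_{\nu+(c+1)}$ consists of $J$ equal atoms at distance less than $2/J$ from $x_0$, and a fine measure. Moreover,

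$$M(\nu+c)>\beta M(\nu),\qquad\theta<1,\qquad\frac{|\nu|+c}{1-\theta}<|\nu|+2c.\tag{10}$$

*Proof:* Let $f\to\infty$. The mean multiplicity is $x_0+o(1)$. Claim 1 applies with the empty fixed pattern and with its parameters $(c,b,\beta,\omega)$ equal to $(1,2,\frac12,\frac14)$. Every limit point has $|Y'|\le2/(1-1/e)<4$.

By scaling, the mass of a maximizer of $G_j$ is an average of the lengths of the patterns in $G_j$. For $j\ge3$ these lengths are at least 4, so $j\le2$. We have $G_0\le1$ and

$$G_1=2e^{-S_1}(2S_1+S_2/4)\le4/e+2/e^2<2,$$

$$G_2=4e^{-S_1}\Bigl[S_1^2-S_2+\tfrac12(S_1S_2-S_3)+\tfrac1{32}(S_2^2-S_4)\Bigr].$$

Since $G_2(Q_0)=16/e^2>2$, it follows that $j=2$.

Put $\delta=S_1-2$. As $S_1<4$, we have $S_3\ge S_2^2/4$, so the bracket is at most $S_1^2+\frac\delta2S_2-\frac3{32}S_2^2$. If $\delta>0$, this is at most $4+4\delta+\frac53\delta^2<4e^\delta$. If $\delta\le0$, it is at most $4e^\delta$, with equality only when $\delta=S_2=0$. Hence $Y'\to Q_0$. The total mass lies in $[n_0+2,n_0+3]$, so the $J$ equal atoms are within $(1+o(1))/J$ of $x_0$.

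By the same argument, a maximizer for $\nu$ has $J-1$ equal atoms of size $h=c+O(1)$. Adding one more such atom and using (2) gives

$$M(\nu+c)\ge Jh^ce^{-h}M(\nu)=(2+o(1))\beta M(\nu).$$

Finally, $\theta=2\omega(c+1)/J=o(1/J)$ and $|\nu|+c\le Jc$, which gives the rest of (10). □

***Claim 3:*** Fix a large $f$. For every large prime $B$, there are a number $x$ and a pattern $\psi$, obtained from $\nu+c$ by adding some number $K$ of symbols with multiplicities above $c$, such that:

1. As $B\to\infty$, we have $x\to x_0$, and the hypotheses of Claim 1 hold with $b=1$, the above $\nu,c,\beta,\omega$, and $X=Bx+o(1)$.
2. If $A$ has $J$ atoms of size $x$ and $K$ of size $Bx$, then $\Delta(A)=0$, and a random placement of $\psi'$ on $A$ has $\mathbb EN_i=y_i$ for every atom.

*Proof:* Encode $\psi'$ by $W(z)=\sum_{a\ge2}\varphi_az^a$. Let $Z(z)=\sum z^{|I|}$, summed over the $J$-symbol sets $I\subseteq\psi'$, and let $Z_*$ be the part of this sum that omits a given doubleton. Newton's identities express $Z$ as a polynomial in $W(z),\ldots,W(z^J)$, in which $W(z^J)$ occurs only in the term $(-1)^{J-1}W(z^J)/J$. The same expression applied to $W-z^2$ gives $Z_*$. We use these expressions to define $Z$ and $Z_*$ for every real polynomial $W$.

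Let $\rho=1/B$. The smaller atoms of $A$ hold the set $I$ with probability $\rho^{|I|}/Z(\rho)$. Hence Part 2 follows from the equations

$$\rho Z'(\rho)=JxZ(\rho),\qquad Z_*(\rho)=\kappa Z(\rho),\quad\text{where }\kappa=\frac{g(x)-g(x_0)}{g(x)-g(Bx)},\tag{11}$$

and, writing $x=u/v$ with integers $u,v$,

$$vW'(1)=u\bigl(J+B(W(1)-J)\bigr).\tag{12}$$

These equations depend only on the values of $W$ and $W'$ at $1,\rho,\ldots,\rho^J$, that is, on $W$ modulo

$$\Pi(z)=\prod_{i=0}^J(1-B^iz)^2.$$

Let $\Pi_i=\Pi/(1-B^iz)^2$. We first solve (11) with real coefficients, then (11) and (12) with integer coefficients, and finally make the coefficients nonnegative.

Below, $C$ denotes varying constants that depend only on $f$. We choose an integer $a_0$ large in terms of $f$, then an integer $d$ large in terms of $f$ and $a_0$, and then let $B\to\infty$. Constants in $O(\cdot)$ may depend on $f$, $a_0$, and $d$.

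*Step 1: Real coefficients.* Let $W$ be the polynomial of $\nu'+c$ plus $\sum_{a=c+1}^d\varphi_az^a$, and write $\varphi_a=w_aB^{a-c}$. Let $E_i$ be the $i$th elementary symmetric function determined by the power sums $\sum_{a>c}\varphi_az^{l(a-c)}$, $l\ge1$. Classifying the sets $I$ by their number of added symbols gives

$$z^{-n_0}Z=\sum_{i=0}^Je_iE_i,\qquad z^{2-c-n_0}Z_*=\sum_{i=1}^Je_{i-1}^*E_i.\tag{13}$$

Here $e_i$ is the elementary symmetric polynomial in the numbers $z^{c-\mu_s}$, $s\in\nu'+c$, and $e_i^*$ omits one doubleton. These are polynomial identities in the $\varphi_a$, so they also hold for real $\varphi_a$. Exactly one exponent $c-\mu_s$ is zero, and the others are positive.

Put $\gamma=B^{c-2}\kappa$. By (13), the residuals

$$R_1=\rho^{-n_0}\bigl(\rho Z'(\rho)-JxZ(\rho)\bigr),\qquad R_2=\rho^{2-c-n_0}\bigl(Z_*(\rho)-\kappa Z(\rho)\bigr)$$

are fixed polynomials in $(w,\rho,x,\gamma)$. At $\rho=0$ and $x=x_0$, with $\Sigma=\sum_a w_a$, they equal

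$$\sum_a(a-c)w_a-\alpha(1+\Sigma)\qquad\text{and}\qquad\Sigma+\frac{\Sigma^2}2-\gamma(1+\Sigma).\tag{14}$$

Both vanish at $w=(\sigma,0,\ldots,0)$ and $\gamma=\gamma_0=(\sigma+\sigma^2/2)/(1+\sigma)$. At this point their Jacobian determinant in any pair $(w_a,w_{a+1})$ is $\gamma_0-1-\sigma\ne0$.

Set $\bar w_a=B^{-1/2}$ for $a\ge c+2$, and choose $\bar w_{c+1}\to\sigma$ and $\bar\gamma\to\gamma_0$ so that (14) vanishes. Let $v=1+B^c\Pi_0(1)$, and let $x=u/v$ be a multiple of $1/v$ nearest to the positive solution of

$$g(\bar x)=g(x_0)(1+\bar\gamma B^{2-c}).$$

Then $x=x_0+O(B^{2-c})$ and $\gamma=\bar\gamma+O(1/B)$. The number $\kappa$ tends to 0, and is rational with numerator and denominator at most $B^C$.

The residuals at $\bar w$ are $O(1/B)$. By the inverse function theorem, residuals of this size can be removed by changing any two consecutive $w_a$ by $O(1/B)$. Remove them using $w_{c+1},w_{c+2}$, and round $\varphi_{c+1}$ to an integer. Remove the new residuals using $w_{c+2},w_{c+3}$, round $\varphi_{c+2}$, and continue. We reach an exact solution of (11) with $w=\bar w+O(1/B)$ in which all coefficients but the last two are integers.

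*Step 2: Integer coefficients.* Let $\zeta=\rho^J$. Adding a polynomial $V=\Pi_JU$ to $W$ does not affect (12). Up to a common sign, it adds $V(\zeta)/J$ to both $Z(\rho)$ and $Z_*(\rho)$, and $\zeta V'(\zeta)$ to $\rho Z'(\rho)$. Since $\kappa\ne1$ and $\Pi_J(\zeta)\ne0$, there are unique numbers $U_0(W),U_1(W)$ such that $W+\Pi_JU$ satisfies (11) exactly when

$$U(\zeta)=U_0(W),\qquad U'(\zeta)=U_1(W).$$

They are linear combinations of $R_1,R_2$, with rational coefficients whose numerators and denominators are at most $B^C$. Hence they are polynomials in the numbers $W(\rho^i),W'(\rho^i)$, $1\le i\le J$, whose coefficients have a common denominator at most $B^C$. Let $H_0$ be the part of this denominator coprime to $B$. Then $H=H_0v\Pi_0(1)$ is coprime to $B$ and at most $B^C$.

Consider $W^\circ=z^2+z^l+h\Pi_0$, with integers $l\ge0$ and $h$. A two-symbol pattern has no $J$-symbol subsets, so $U_0(W^\circ)=U_1(W^\circ)=0$. Since $v$ is coprime to $B\Pi_0(1)$, we can choose $h$ so that $v$ divides $J+B(W^\circ(1)-J)$. We can then choose $l$ so that $W^\circ$ satisfies (12) modulo $v\Pi_0(1)$.

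The constant and leading coefficients of $\Pi$ are units modulo $H$. Hence any $2J+2$ consecutive powers of $z$ span $\mathbb Z[z]/(H,\Pi)$. Changing each of the top $2J+2$ coefficients from Step 1 by at most $H+1$ therefore gives an integer polynomial

$$W_1\equiv W^\circ\pmod{H,\Pi}.$$

This changes $w$ by at most $B^{C-d}$. For large $d$ we still have $w=\bar w+O(1/B)$, and

$$|U_0(W_1)|,\ |U_1(W_1)|\le B^{C-d}.$$

By the congruence, $W_1$ satisfies (12) modulo $v\Pi_0(1)$, and $U_0(W_1),U_1(W_1)\in\mathbb Z[1/B]$. Their denominators are $B^{O(1)}$, since $\deg W_1\le d$. Thus for a large fixed $a_1\ge a_0$, the numbers

$$\lambda_0=\zeta^{-a_1}U_0(W_1),\qquad\lambda_1=a_1\lambda_0-\zeta^{1-a_1}U_1(W_1)$$

are integers, and for all $\lambda_2,\lambda_3$ the polynomial

$$W_2=W_1+\Pi_Jz^{a_1}\bigl(\lambda_0+\lambda_1(1-B^Jz)\bigr)+\Pi_0z^{a_0}\bigl(\lambda_2+\lambda_3(z-1)\bigr)$$

satisfies (11). Choose $\lambda_2$ to be a multiple of $v\Pi_0(1)$ such that

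$$K\stackrel{\text{def}}{=}W_2(1)-J\sim\beta e^{Bx}(Bx)^{-c}.$$

Incrementing $\lambda_3$ adds $v\Pi_0(1)$ to the left side of (12) and does not change the right side. Hence some integer $\lambda_3$ makes (12) exact.

The polynomial $W_2-W_1$ has bounded degree and is divisible by $z^{a_0}$. Its values and first derivatives at $\rho,\ldots,\rho^J$ have magnitude at most $B^{C-d}$.

*Step 3: Nonnegative coefficients.* For large $B$, $x$ is not an integer. Since $v$ is coprime to $B$, the distance from $Bx$ to the integers is at least $1/v$. Let $D=\lceil Bx\rceil$, and let $\Lambda\le B^C$ be the sum of the magnitudes of the coefficients of $\Pi$. Define

$$W_3=W_1+\Lambda\sum_{a=a_0}^Dz^a+K_0z^{D-1}+K_1z^D,$$

choosing the reals $K_0,K_1$ so that $W_3$ and $W_2$ have the same value and derivative at 1. By (12), $K_0$ and $K_1$ are within $B^{O(1)}$ of $K(D-Bx)$ and $K(Bx-D+1)$ respectively. Both are therefore positive and at most $e^{O(B)}$.

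The polynomial $z^{-a_0}(W_2-W_3)$ has a double zero at 1. If $d\ge Ja_0$, its values and first derivatives at $\rho,\ldots,\rho^J$ have magnitude at most $B^C$. The terms with $K_0,K_1$ contribute $o(1)$ to these values, because $e^{O(B)}B^{-D}\to0$. Divide by $\Pi$ to write

$$z^{-a_0}(W_2-W_3)=\Pi T+\Omega,\qquad\deg\Omega<2J+2.$$

The remainder $\Omega$ is the Hermite interpolant at $1,\rho,\ldots,\rho^J$, and these nodes are at least $B^{-J}$ apart. Hence its coefficients have magnitude at most $B^{C_1}$, where $C_1$ depends only on $f$. We may also assume that $\Lambda\le B^{C_1}$, and we take $a_0>C_1+c+2$.

Round the coefficients of $T$ to the nearest integers to obtain $\widetilde T$, and set

$$W=W_2-z^{a_0}\Pi\widetilde T=W_3+z^{a_0}\Omega+z^{a_0}\Pi(T-\widetilde T).$$

The first expression shows that $W$ has integer coefficients and satisfies (11) and (12).

In the second expression, the last term has coefficients of magnitude at most $\Lambda/2$, all in degrees $a_0,\ldots,D$, where $W_3$ contains an added $\Lambda$. The term $z^{a_0}\Omega$ affects only degrees $a_0\le a\le a_0+2J+1\le d$, where the coefficient of $W_1$ is asymptotic to $B^{a-c-1/2}$ and so dominates it. Thus $W$ has nonnegative coefficients. Together with two singletons, it defines $\psi$.

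In this pattern, $\varphi_{c+1}\sim\sigma B$, $\varphi_a\sim B^{a-c-1/2}$ for $c+2\le a\le d$, and $\varphi_a\le2\Lambda$ for $d<a<D-1$. The largest multiplicity is $D$. Also $m=K+J+2$ and $n=2+Jx+KBx$. Part 1 follows. □

We now complete the proof of Theorem 3. Fix a large $f$, take $\psi$ from Claim 3, and let $B\to\infty$. In Claim 1,

$$G_0=L_\nu,\qquad G_1=\beta^{-1}\bigl(L_{\nu+c}+\omega L_{\nu+(c+1)}\bigr).$$

By (10), $\max G_1>\max G_0$. For $j\ge2$, a maximizer of $G_j$ has mass at least $|\nu|+2c$, which (7) and (10) exclude. Hence $j=1$. By Claim 2, for large $B$ every maximizer of $L_\psi$ consists of $K$ equal atoms within 6 of $Bx$, $J$ atoms within $2/J$ of $x_0$, and a fine measure $Q$.

For each of the $J$ atoms, Lemma 1(b) gives $\Pr(N_i\le2)=O(f^2e^{-4f})$. The only other possible values up to $c+1$ are $4f,\ldots,4f+3$. By (7), $\mathbb E(N_i-4f)^2\le10$. Any two of these atoms thus satisfy $\mathbb E(N_i-N_l)^2\le40$, and they are equal by Lemma 1(c).

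Every maximizer is therefore $A_\xi\cup Q$ for some $\xi\in[-1/J,1/J]^2$, where $A_\xi$ has $J$ atoms of size $xe^{\xi_1}$ and $K$ of size $Bxe^{\xi_2}$. Put $\ell(\xi)=\ln L_{\psi'}(A_\xi)$ and $\Delta(\xi)=\Delta(A_\xi)$. Claim 3 gives

$$\nabla\ell(0)=0,\qquad\Delta(0)=0.$$

Set $z=\rho e^t$. By the bounds on $\varphi_a$ above, the power sums defining the $E_i$ tend to $\sigma e^t$ for $l=1$ and to 0 for $l\ge2$, uniformly over complex $|t|\le1$. By (13), $z^{-n_0}Z\to1+\sigma e^t$ and $Z_*/Z\to0$. Their derivatives in $t$ converge as well for $|t|\le1/2$.

Up to an affine function, $\ell(\xi)$ equals $\ln Z(\rho e^{\xi_1-\xi_2})-Jxe^{\xi_1}-KBxe^{\xi_2}$. Consequently, on the square and for large $B$,

$$-\nabla^2\ell=\begin{pmatrix}Jxe^{\xi_1}-\vartheta&\vartheta\\\vartheta&KBxe^{\xi_2}-\vartheta\end{pmatrix}\succeq2J\cdot\mathrm{Id},\qquad\vartheta\to\frac{\sigma e^{\xi_1-\xi_2}}{(1+\sigma e^{\xi_1-\xi_2})^2}.\tag{15}$$

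A given doubleton lies on a larger atom with probability $Z_*/Z$. Hence, together with first derivatives,

$$\Delta(\xi)\to4f\,g(x_0e^{\xi_1})-1.\tag{16}$$

The derivative of this limit in $\xi_1$ is $-1+O(1/f)$, so $\|\nabla\Delta\|\le2$ and $|\Delta|\le3/J$.

Each $A_\xi$ is admissible when $f$ and then $B$ are large. Indeed, its atoms are at least $x_0/2$, and the sum over doubletons is at most $fe^{1/J}/x<\frac14+\epsilon$. The sum over the remaining symbols is at most

$$J(x_0/2)^{1-4f}+\sum_{a\ge3}\varphi_aB^{1-a}.\tag{17}$$

The first term tends to 0 with $f$, and the second with $B$, so we may assume that (17) is below $\epsilon/2$.

A fine measure has $S_2^2\le3S_3$. Hence for $J\ge1350$ and all $t\ge0$,

$$3tS_2\le\frac J4t^2+\frac{S_3}{50}.\tag{18}$$

Combining (5), (15), and (18),

$$\ln\frac{L_\psi(A_\xi\cup Q)}{L_\psi(A_0\cup Q_0)}\le-\frac{3J}4\|\xi\|^2-\frac{(S_1-2)^2}{10}-\frac{S_3}{50}.$$

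A maximizer must therefore have $\xi=0$ and $Q=Q_0$. This holds for every large prime $B$, and $m\to\infty$ with $B$. ■

**Proof of Theorem 4:** We keep the preceding notation. By (15),

$$\chi\stackrel{\text{def}}{=}\nabla\Delta(0)^{\mathsf T}\bigl(-\nabla^2\ell(0)\bigr)^{-1}\binom01=\frac{-\vartheta\,\partial_1\Delta(0)+(Jx-\vartheta)\,\partial_2\Delta(0)}{\det\nabla^2\ell(0)}.$$

The denominator is positive. As $B\to\infty$, $\vartheta\to\sigma/(1+\sigma)^2>0$, and by (16), $\partial_1\Delta(0)$ has a negative limit while $\partial_2\Delta(0)\to0$. Hence $\chi>0$ for large $B$. Fix such a $B$, and with it $\psi$. From now on only $r$ grows.

*Locating the maximizers.* Let $Y$ be a maximizer for $\psi+r$, so that $|Y|=n=|\psi|+r$. Adding an atom of size $r$ to the maximizer for $\psi$ shows that $M(\psi+r)\ge r^re^{-r}M(\psi)$. All atoms of $Y$ but the first are at most $n/2$, so

$$\sum_{i\ge2}y_i^re^{-y_i}\le n(n/2)^{r-1}e^{-n/2}=O(0.9^r\,r^re^{-r}).$$

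By (2), the new symbol lies on the first atom with probability $1-O(0.9^r)$, and $L_\psi(Y\setminus1)\to M(\psi)$. The latter forces the mass of $Y\setminus1$ to stay bounded. Compactness and Theorem 3 then give $Y\setminus1\to A_0\cup Q_0$, and hence $y_1=r+o(1)$.

Consider two atoms that both tend to $x$, or both to $Bx$. The new symbol contributes $O(r^2\,0.9^r)$ to $\mathbb E(N_i-N_l)^2$. This expectation therefore tends to its value for $\psi$ on $A_0\cup Q_0$, which is at most 65. By Lemma 1(c), the two atoms are eventually equal.

Extend $A_\xi$ to $\xi\in[-1/J,1/J]^3$ by adding an atom of size $re^{\xi_3}$. We have shown that $Y=A_\xi\cup Q$, with $\xi\to0$ and $Q\to Q_0$.

*The effect of the new symbol.* Let $\ell_r(\xi)=\ln L_{\psi'+r}(A_\xi)$, and let $\Delta_r(\xi)$ be (3) for the pattern $\psi+r$. A placement of $\psi'+r$ either puts the new symbol on the new atom, or arises from a unique such placement by exchanging the new symbol with another. Hence, up to a term independent of $\xi$,

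$$\ell_r(\xi)=\ell(\xi_1,\xi_2)+r(\xi_3-e^{\xi_3})+\ln(1+\eta(\xi)),\qquad\eta(\xi)=\mathbb E\sum_{s\in\psi'}\Bigl(\frac{y(s)}{re^{\xi_3}}\Bigr)^{r-\mu_s},$$

where the expectation is over a random placement of $\psi'$ on the $J+K$ original atoms.

Similarly, $\Delta_r=(\Delta+\widetilde\eta)/(1+\eta)$, where $\widetilde\eta$ is obtained by multiplying each term of $\eta$ by a factor that is bounded together with its derivatives. On the cube, $\eta$, $\widetilde\eta$, and their first two derivatives are at most $r^{-r}e^{O(r)}$ in magnitude.

For large $r$ it follows that $-\nabla^2\ell_r\succeq J\cdot\mathrm{Id}$ and $\|\nabla\Delta_r\|\le3$. Every $A_\xi$ remains admissible, since the bound (17) increases by only $B^{1-r}$. The function $\ell_r$ has a unique maximum point $\xi^*$ in the cube, and $\|\xi^*\|\le r^{-r}e^{O(r)}$.

Let

$$\eta_r=\eta(0)=\Theta\bigl((Bx/r)^{r-D}\bigr).$$

At $\xi^*$ we have $\eta\sim\eta_r$, and the terms of $\eta$ in which $s$ lies on a smaller atom total $O(B^{-r}\eta_r)$. Hence $\partial_1\eta=O(\eta_r)$ and $\partial_2\eta\sim r\eta_r$ there. The equations $\partial_1\ell_r=\partial_2\ell_r=0$ give

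$$\binom{\xi_1^*}{\xi_2^*}=r\eta_r\Bigl[\bigl(-\nabla^2\ell(0)\bigr)^{-1}\binom01+o(1)\Bigr].$$

Since $\Delta(0)=0$ and $\widetilde\eta(\xi^*)=O(\eta_r)$,

$$\Delta^*\stackrel{\text{def}}{=}\Delta_r(\xi^*)=(\chi+o(1))\,r\eta_r>0.\tag{19}$$

*The second power sum of $Q$.* Let $\Gamma=\ln M(\psi+r)-\ln L_{\psi+r}(A_{\xi^*}\cup Q_0)$. By (5) and (18),

$$\Gamma\le-\frac J2\|\xi-\xi^*\|^2+\bigl(\Delta^*+3\|\xi-\xi^*\|\bigr)S_2-\frac{S_3}{25}\le\Delta^*S_2-\frac{S_3}{50}.$$

On the other hand, splitting $Q_0$ into $k=\lceil4/\Delta^*\rceil$ equal atoms and using (4) gives, for large $r$,

$$\Gamma\ge\ln\Bigl(1+\frac{\Delta^*}k-\frac2{k^2}\Bigr)\ge\frac{(\Delta^*)^2}9.$$

Together with $S_2^2\le3S_3$, these inequalities imply

$$\Delta^*/9\le S_2\le150\,\Delta^*,\qquad\Gamma=\Theta\bigl((\Delta^*)^2\bigr).\tag{20}$$

In particular, $Q$ has at least one atom.

*Counting the atoms of $Q$.* As in [1, Theorem 4], we realize the atoms as roots of a polynomial. Hold $A_\xi$ fixed. Then $Q$ maximizes $\Phi$ among the measures of the same mass. By (6), $\Phi$ is a polynomial in the $S_j$ whose degree, coefficients, and number of terms are bounded independently of $r$. Let $\Phi_j=\partial\Phi/\partial S_j$.

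Applying (4) to measures of mass $S_1$ with a single atom tending to 0 shows that $\Phi_3\le-0.43$ at $(S_1,0,0,\ldots)$. Since $Q\to Q_0$, we have $\Phi_3\le-0.4$ at $Q$ for large $r$. With derivatives evaluated at $Q$, put

$$F(z)=\sum_{j\ge2}j\,\Phi_j\,z^{j-1}.$$

On $[0,\frac12]$ we have $F''(z)=6\Phi_3+O(z)$, uniformly in $r$. Thus $F$ is strictly concave on a fixed interval $[0,z_0]$, which eventually contains all atoms of $Q$. Shifting mass between two atoms shows that $F$ takes the same value at all of them.

Suppose that $Q$ has a continuous part. Shifting mass between it and an atom shows that this common value is $0=F(0)$. Strict concavity then gives $2\Phi_2=F'(0)>0$. Turning a small continuous mass $t$ into a new atom would increase $\Phi$ by $\Phi_2t^2+O(t^3)$, a contradiction. Hence $Q$ is discrete.

By strict concavity, the atoms of $Q$ have at most two sizes. If there are two, then $F'(z)>0$ at the smaller size $z$. Only one atom can have this size, since replacing two of them by $z+t$ and $z-t$ would increase $\Phi$ by $F'(z)t^2+O(t^4)$.

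All atoms of $Q$ are therefore equal, except possibly one smaller atom. Their sizes tend to 0 and their sum tends to 2, so their number is $(4+o(1))/S_2$. By (19) and (20),

$$\widehat k=\Theta(1/\Delta^*)=\Theta\bigl(r^{\,r-D-1}(Bx)^{-r}\bigr).$$

■
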